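# Environment Policies with Bounded Memory: The Limits of Predictive Explanation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Explainable Reinforcement Learning, Scenario-Explanation, Finite-Memory Policies, Lower Bounds.

**Abstract:** A predictive explanation shows a length-$k$ scenario generated by a policy of the environment. We determine how good such scenarios can be when this policy is deterministic and has $m\le k$ memory states. We consider finite MDPs and deterministic agents, and assume that every state has a transition whose probability is at least a fixed constant. For the most-probable scenario, the optimal worst-case approximation ratio, measured in negative log-probability, is $\Theta(\min\{\sqrt{k/\log 2m},\,k/m\})$. For acyclic dynamics it is $k^{1/(\lceil m/2\rceil+1)}$ up to a factor $O(\log k)$, so the exponent improves only with every second memory state. For best-case and worst-case scenarios under last-step rewards, guaranteeing any fixed positive score requires $\Omega(k)$ memory states.

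## 1 INTRODUCTION

One way to explain a Reinforcement Learning (RL) agent is to show what may happen when its policy is run. Scenario-Explanation (SXp), due to Saulières, Cooper and Bannay (2023), displays three scenarios of length $k$ from the current state: a best-case, a worst-case and a most-probable one. They show that finding these is W[1]-hard in succinctly described problems, and they approximate them by letting the environment follow a policy of its own. This policy is greedy for the most-probable scenario and is learnt by RL for the other two.

The attraction of the method is that one table, with one entry per state, explains every start state in time linear in $k$. Its accuracy was assessed experimentally, and performance guarantees were left open. At the other extreme, dynamic programming gives exact scenarios with $k$ entries per state.

The aim of this paper is to answer the question *"What can be guaranteed with $m$ entries per state?"* For the most-probable scenario, we say that a policy has ratio $\rho$ if, from every state, its scenario has probability at least $\min\{p^*,1/2\}^{\rho}$, where $p^*$ is the best possible probability. We assume that every state has a transition of probability at least $1/b$, for a fixed $b$. The greedy policy then has worst-case ratio $\Theta(k)$. Table 1 gives the best ratio achievable by deterministic environment policies.

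*Table 1: Optimal worst-case ratio with $1\le m\le k$ memory states. Constants depend only on $b$.*

| Dynamics under the agent's policy | Optimal ratio |
|---|---|
| General | $\Theta(\min\{\sqrt{k/\log 2m},\ k/m\})$ |
| All positive probabilities at least $1/b$ | $\Theta(\sqrt{k/m})$ |
| Acyclic | between $\Omega(k^{1/(\lceil m/2\rceil+1)})$ and $O(k^{1/(\lceil m/2\rceil+1)}\log k)$ |

Thus the greedy ratio can be improved to $\Theta(\sqrt k)$ without enlarging the table, and no further. In general, extra memory gains only a factor of order $\sqrt{\log 2m}$ until $m$ is about $\sqrt{k\log k}$, and a constant ratio needs a constant fraction of the exact table. Acyclic dynamics behave very differently: the exponent of $k$ is $1/2$ with one or two memory states, $1/3$ with three or four, $1/4$ with five or six, and so on.

We also show that, under last-step rewards, every deterministic favorable environment with $m$ memory states can be forced to produce a scenario that is beaten by all but a fraction $2^{1-\lfloor k/(18m)\rfloor}$ of random scenarios. The same holds for hostile environments. None of our lower bounds depends on how the policy is learnt.

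The paper first constructs environment policies with guarantees, and then gives three families of problems that bound what is possible. It ends with related work and a discussion of the limitations.

## 2 SCENARIO-EXPLANATION WITH MEMORY

Fix a finite MDP with state space $S$ and transition function $p$, and a deterministic agent policy $\pi$. They define a Markov chain $P(s,s')=p(s'\mid s,\pi(s))$. A *scenario* is a walk along transitions of positive probability, and its *length* is its number of transitions.

Logarithms are in base 2. A transition has *cost* $c(s,s')=-\log P(s,s')$, and a scenario $\sigma$ has cost $c(\sigma)=-\log\Pr(\sigma)$. Let $C_j(s)$ be the least cost of a length-$j$ scenario from $s$, and let $C(s)=C_k(s)$.

Let $g(s)$ be a most probable successor of $s$, with ties broken in a fixed way. We call $s\to g(s)$ the *greedy* transition. Following $g$ gives the P-scenario of Saulières et al. Every other transition has probability at most $1/2$, and so costs at least 1.

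**Definition 1.** Fix an integer $b\ge2$ and put $B=\log b$. All chains are assumed to satisfy $P(s,g(s))\ge 1/b$ for every $s$. A chain is *coarse* if all its positive transition probabilities are at least $1/b$. It is *acyclic* if its only cycles are the loops at absorbing states.

For example, Frozen Lake is coarse with $b=3$.

**Definition 2.** An *environment policy with $m$ memory states* gives each state $s$ a set of at most $m$ memory states, one of which is initial. It maps each pair $(s,i)$ to a pair $(s',i')$ with $P(s,s')>0$. It may depend on $P$ and $k$. We write $\sigma_s$ for the length-$k$ scenario that it generates from $s$ and the initial memory state of $s$.

The environment policies of Saulières et al. have $m=1$. With $m=k$, the memory can hold the number of remaining steps, and backward induction gives exact scenarios. Several policies can be *combined*: we take the disjoint union of their memory states and let the start state select one of the policies.

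**Definition 3.** The *ratio* of an environment policy is the least $\rho\ge1$ such that
$$c(\sigma_s)\le\rho\max\{1,C(s)\}\qquad\text{for all }s\in S.$$
Let $\rho_{\rm gen}(k,m)$ be the supremum, over all chains, of the least ratio of a policy with $m$ memory states. Define $\rho_{\rm coarse}$ and $\rho_{\rm acyc}$ in the same way for coarse and acyclic chains.

The maximum with 1 does no harm in applications. If $C(s)<1$, the P-scenario is already optimal. Hence the more probable of $\sigma_s$ and the P-scenario always has cost at most $\rho\,C(s)$.

We call *noise* a pair of states from each of which the chain moves uniformly within the pair. Every step in noise costs 1. The greedy policy has ratio at most $Bk$, and this order is attained. Indeed, if a state leads to noise with probability $2/3$ and to an absorbing state otherwise, the ratio is at least $(k-1)/\log3$.

### 2.1 One Memory State

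Our first policy chooses a separate planning horizon in each state, by putting a price on cost.

**Proposition 1.** For every real $M\ge1$, there is a policy with one memory state such that, for all $s$,
$$c(\sigma_s)\le\bigl(1+2\sqrt{Bk/M}\bigr)\max\{M,C(s)\}.$$

*Proof.* Put $\lambda=\sqrt{k/(BM)}$ and
$$\Phi(s)=\max_{0\le j\le k}\bigl(j-\lambda C_j(s)\bigr)\in[0,k].$$
If $\Phi(s)=0$, the policy moves to $g(s)$. Otherwise it picks a maximizing $j$ and takes the first transition $s\to s'$ of a cheapest length-$j$ scenario. The rest of that scenario has length $j-1$, so
$$\lambda c(s,s')\le1+\Phi(s')-\Phi(s).\tag{1}$$
In both cases the right-hand side of (1) is nonnegative.

Let $\sigma_s=s_0,\dots,s_k$ and $C=C(s)$. Since $\Phi(s_0)\ge k-\lambda C$, we have $\Phi(s_t)\ge k-\lambda C-t$. Hence at most $\lambda C$ of the $k$ steps start in a state with $\Phi=0$, and each of these costs at most $B$.

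The right-hand sides of (1), over all $k$ steps, add up to $k+\Phi(s_k)-\Phi(s_0)\le k+\lambda C$. So the other steps cost at most $k/\lambda+C$ in total. Therefore $c(\sigma_s)\le k/\lambda+(1+B\lambda)C$, which gives the claim. ∎

This policy is computed by $k$ sweeps of value iteration, storing $O(|S|)$ numbers.

### 2.2 Counting a Budget

Proposition 1 is weakest when $C(s)$ is small. In that case the memory can hold a remaining budget. The difficulty is that a scenario may contain many very cheap transitions, so costs cannot simply be rounded up.

**Proposition 2.** Let $M\ge1$ be an integer and $W=3M+2$. In each of the following cases, there is a policy such that $c(\sigma_s)\le K\max\{1,C(s)\}$ whenever $C(s)\le M$.

- (a) $K=5$, with $W2^W+2$ memory states.
- (b) $K=5$, with $bW+2$ memory states, if the chain is coarse.
- (c) $K=5(1+\theta)$, with at most $\max\{W,2k/\theta\}+2$ memory states, for any $\theta>0$.

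*Proof.* Choose one *root* on each cycle of the map $g$. Let $D(s)$ be the cost of following $g$ from $s$ until a root is first reached, with $D=0$ at roots. If $s$ lies on a cycle of $g$ of total cost $\gamma>0$, put $N(s)=\lceil1/\gamma\rceil$. Otherwise put $N(s)=1$.

Budgets at $s$ belong to $\Lambda(s)=D(s)+\mathbb Z/N(s)$. A transition $s\to s'$ changes a budget $y$ into the largest element of $\Lambda(s')$ not exceeding $y-c(s,s')$. This rounding always loses less than 1. On greedy transitions it loses less still:

- From a non-root it loses nothing, because $D(s)=c(s,g(s))+D(g(s))$ and $N(s)$ divides $N(g(s))$.
- From a root it loses at most the cost $\gamma$ of the cycle. This includes the case $\gamma=0$, where $D$ vanishes on the cycle.

Consider a scenario of cost $C$ with $u$ non-greedy transitions. It has at most $u+1$ maximal runs of greedy transitions. Within a run, every departure from a root except the first is preceded by a full turn of the cycle, whose cost covers the loss. So the total loss is at most $2u+1$ plus the cost of the greedy transitions. As each non-greedy transition costs at least 1, this is at most $2C+1$.

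Call a scenario *affordable* from $(s,y)$ if the budget stays nonnegative along it. If $C(s)\le M$, start with the least $y_0\in\Lambda(s)$ satisfying $y_0\ge3C(s)+1$. Then an optimal scenario is affordable, and $y_0\le3C(s)+2\le W$.

The policy keeps the budget in memory and takes a first transition of a longest affordable scenario, possibly an infinite one. One additional memory state, $*$, follows $g$ forever and is used when no transition is affordable. The first $k$ steps from $(s,y_0)$ are affordable, so they cost at most $y_0\le5\max\{1,C(s)\}$.

The policy uses at most $WN(s)+2$ memory states at $s$. It remains to consider states with $N(s)>1$, which lie on cycles with $0<\gamma<1$. If a non-greedy transition from a state of such a cycle has probability $q$, then $\gamma\ge-\log(1-q)\ge q$.

(a) If $\gamma<2^{-W}$, all non-greedy transitions from the cycle cost more than $W$ and are never taken. All budgets on this cycle can therefore be replaced by $*$. On the other cycles, $N(s)\le2^W$.

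(b) Since $\gamma>0$, some state of the cycle has a non-greedy transition. Hence $\gamma\ge1/b$ and $N(s)\le b$.

(c) On the cycle, replace every budget $y\ge\gamma k/\theta$ by $*$. If this replacement is used, the remaining steps cost at most $\gamma k\le\theta y_0$. Since $N(s)\gamma<2$, at most $2k/\theta+1$ budgets remain at $s$. ∎

### 2.3 Two Memory States in Acyclic Chains

Without cycles, two memory states can replace the budget counter at the price of a logarithmic factor. The first follows a plan chosen with an exponentially increasing price on cost. The second holds in reserve a long plan that the first has discarded.

**Proposition 3.** For every acyclic chain and every real $M\ge1$, there is a policy with two memory states such that $c(\sigma_s)\le8M\log(4k)$ whenever $C(s)\le M$.

*Proof.* Put $H=4M$. For a transition $s\to s'$, write $E=2^{c(s,s')/H}\ge1$. We define numbers $\Phi(s)\in[0,k]$, $\Psi(s)\ge1$ and $\Gamma(s)\in[1,4k]$ in reverse topological order. Unprimed symbols refer to $s$ and primed symbols to $s'$.

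At an absorbing state, $(\Phi,\Psi,\Gamma)=(k,1,1)$ and the policy stays put. Now let $s$ be non-absorbing.

*Memory state 1.* Let
$$X=\max_{s'}\bigl(1+\Phi'-\Psi'(E-1)\bigr).$$
If $X\le0$, put $\Phi=0$ and $\Psi=1$. The policy then *gives up*, meaning that its move is arbitrary. If $X>0$, it moves to a maximizer $s'$ in memory state 1, and we put $\Phi=\min\{k,X\}$ and $\Psi=\Psi'E$.

*Memory state 2.* For each successor $s'$ write $\Delta=1+\Phi'-\Phi$, and let
$$Y=\max_{s'}\frac{\Gamma'+\min\{0,\Delta\}}{E},\qquad \Gamma=\min\bigl\{4k,\max\{\Psi,Y\}\bigr\}.$$
If $Y>\Psi$, the policy moves to a maximizer in memory state 2. Otherwise it does what memory state 1 does at $s$.

Every scenario starts in memory state 2. We bound its length and its cost, and then compare it with the optimum.

*Length.* A move of the first kind satisfies
$$\Psi-\Psi'=\Psi'(E-1)\le1+\Phi'-\Phi.\tag{2}$$
A move that remains in memory state 2 satisfies
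$$E\,\Gamma\le\Gamma'+\min\{0,\Delta\}.\tag{3}$$
So $\Phi+\Psi$ falls by at most 1 in the first case, and $\Phi+\Gamma$ falls by at most 1 in the second. When memory state 2 imitates memory state 1, we have $\Gamma\le\Psi$. When the policy gives up, $\Phi+\Psi=1$. It follows that, from $(s,2)$, the policy makes at least $\Phi(s)+\Gamma(s)-1$ steps before giving up.

*Cost.* Consider at most $k$ steps made before giving up. Steps at absorbing states are free. By (3), the moves remaining in memory state 2 have $E\le\Gamma'/\Gamma$, so together they cost at most $H\log(4k)$.

By (2), $\Psi$ falls by at most $2k$ over the moves of the first kind. As $\Psi\ge1$, it falls by a factor of at most $2k+1$, so these moves also cost at most $H\log(4k)$. The total is at most $8M\log(4k)$.

*Comparison.* Put $f(a)=2^{3a/H-1}$, so that $1/2\le f(a)<1$ for $0\le a\le M$. We claim that if there is a scenario from $s$ of length $x\le k$ and cost $a\le M$, then
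$$x-\Phi(s)\le f(a)\,\Gamma(s).\tag{4}$$
We use induction on $x$. The claim is immediate if $x=0$, if $\Phi=k$, or if $\Gamma\ge2k$, so assume that none of these holds. Let $s\to s'$ be the first transition of the scenario and put $f=f(a-c(s,s'))$. Then $f(a)=fE^3$ and $E\le2^{1/4}$.

As $\Gamma<4k$, we have $\Gamma\ge Y$, and so
$$\Gamma'+\min\{0,\Delta\}\le E\,\Gamma.\tag{5}$$
Since $\Delta\ge-k$ and $\Gamma<2k$, this gives $\Gamma'<4k$, and therefore $\Gamma'\ge\Psi'$. As $\Phi<k$, we have $\Phi\ge X$, and therefore $\Delta\le\Psi'(E-1)\le\Gamma'(E-1)$.

The induction hypothesis gives $x-\Phi\le f\Gamma'+\Delta$. If $\Delta<0$, then $f\le1$ and (5) yield
$$x-\Phi\le f(\Gamma'+\Delta)\le fE\,\Gamma.$$
If $\Delta\ge0$, then $f\ge1/2$ and (5) yield
$$x-\Phi\le(f+E-1)\Gamma'\le f(2E-1)\Gamma'\le fE^2\,\Gamma'\le fE^3\,\Gamma.$$
This proves (4).

If $C(s)\le M$, then (4) with $x=k$ gives $\Phi(s)+\Gamma(s)-1>k-1$. So the policy makes $k$ steps without giving up, and the cost bound applies. ∎

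## 3 LOWER BOUNDS

In all three problems below, the agent has a single action and each state has at most two successors. The chains therefore satisfy Definition 1 for every $b\ge2$. A *road* is a sequence of transitions of probability 1.

### 3.1 Roundabout

#### 3.1.1 Description

The parameters are $q\in(0,1/2]$ and an integer $t\ge1$ with $2mt<k$. From a hub state, with probability $1-q$ the chain starts a deterministic loop, which returns to the hub $t$ steps after leaving it. With probability $q$ it exits onto a road, which reaches noise $k-2mt$ steps after leaving the hub. The chain has $O(k)$ states.

#### 3.1.2 Results

**Proposition 4.** In Roundabout, every policy with $m$ memory states has ratio at least
$$\frac{\min\{mt,\ qk/t\}}{4mq+\log(1/q)}.$$

*Proof.* Start at the hub. A loop costs $-\log(1-q)\in[q,2q]$. Making $2m$ loops and then exiting takes exactly $k$ steps up to the noise, and costs at most $4mq+\log(1/q)$. This number is at least 1.

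A policy that makes $m$ loops has repeated a memory state at the hub, so it loops forever and pays at least $qk/t$. A policy that exits earlier spends at least $mt$ steps in noise. ∎

**Theorem 1.** For $1\le m\le k$, with constants depending only on $b$,
$$\rho_{\rm gen}(k,m)=\Theta\Bigl(\min\Bigl\{\sqrt{\tfrac{k}{\log2m}},\ \tfrac km\Bigr\}\Bigr),\qquad \rho_{\rm coarse}(k,m)=\Theta\Bigl(\sqrt{\tfrac km}\Bigr).$$

*Proof.* We begin with the upper bounds. If $m$ is below a constant depending on $b$, use Proposition 1 with $M=1$. Otherwise combine the policy of Proposition 2, for start states with $C(s)\le M$, with the policy of Proposition 1, for all other start states. The ratio is at most $\max\{K,1+2\sqrt{Bk/M}\}$. Each of the following choices fits within $m$ memory states:

- Case (a), with a suitable $M=\Theta(\log m)$, gives $O(\sqrt{k/\log2m})$.
- Case (b), with a suitable $M=\Theta(m/b)$, gives $O(\sqrt{k/m})$.
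- Case (c), with $\theta=4k/m$ and $M=\lfloor m/16\rfloor$, gives $O(k/m)$.

For the lower bounds we may assume $m<k/4$, since ratios are at least 1. Put $\ell=\log2m$, so that $1\le\ell\le m$. We apply Proposition 4 three times. The condition $2mt<k$ holds each time because $mt\le\sqrt{km}$.

- Take $q=1/2$ and $t=\lfloor\sqrt{k/m}\rfloor$. The chain is coarse. The numerator is at least $\sqrt{km}/2$ and the denominator is at most $3m$, so the ratio is at least $\sqrt{k/m}/6$.
- If $m\le\sqrt{k\ell}$, take $q=\ell/(2m)$ and $t=\lfloor\sqrt{k\ell}/m\rfloor$. The numerator is at least $\sqrt{k\ell}/2$ and the denominator is at most $3\ell$, so the ratio is at least $\sqrt{k/\ell}/6$.
- If $m>\sqrt{k\ell}$, take $q=m/k$ and $t=1$. The numerator is $m$. Since $\log(k/m)\le\ell<m^2/k$, the denominator is at most $5m^2/k$, so the ratio is at least $k/(5m)$. ∎

### 3.2 Nested Exits

This acyclic problem has $r$ cost scales, each of which needs two memory states from time to time. We nest the scales so that a policy cannot pass the same memory states from one scale to another.

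#### 3.2.1 Description

Let $r\ge1$ and $N\ge2$ be integers. Put $Q=2N+1$ and suppose that $k\ge3Q^{r+1}$.

A word over $\{0,\dots,r-1\}$ is *admissible* if, for each $i$, every block of consecutive letters with no letter larger than $i$ contains at most $N$ occurrences of $i$. Give the letter $i$ weight $Q^i$, and let $\|w\|$ be the total weight of a word $w$. Then
$$\|w\|\le Q^i\quad\text{if $w$ is admissible and all its letters are smaller than }i.\tag{6}$$
This follows by induction on $i$ from $NQ^i+(N+1)Q^i=Q^{i+1}$. In particular, there are finitely many admissible words.

An admissible word $u$ ending in $i$ has *level* $i$. Let $n(u)\in\{1,\dots,N\}$ count the occurrences of $i$ in its longest suffix with no letter larger than $i$. Its *value* is
$$\nu(u)=(N+2-n(u))\,NQ^i.$$
The empty word has level $r$ and value $2NQ^r$. Thus, for every $i\le r$, words of level $i$ have value at least $2NQ^i$, while words of lower level have value at most $NQ^i$.

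A *diamond* is a fair choice between two new states that both lead to the same next state. It has cost 1 and length 2. From diamonds and roads we can build a passage of any integer cost $a\ge0$ and any integer length at least $2a$.

The chain has a state for each admissible word, and a state $z$. At a word $u=wi$, a fair coin chooses between two passages. Including the coin, they are:

- a passage to $w$, of cost $Q^i$ and length $2Q^i$;
- an *exit* to $z$, of cost $Q^i$ and length $2\|u\|+\nu(u)$.

The empty word has only an exit, of cost $Q^r$ and length $2NQ^r$.

Every route from $w$ to $z$ therefore exits at some prefix $u$ of $w$. Its length is $2\|w\|+\nu(u)$, which is at most $T=(Q+1)Q^r$. Its cost is
$$d(w,u)=\|w\|-\|u\|+Q^{\mathrm{level}(u)}.$$

From $z$, a road of length $T$ leads to $k$ steps of cost 1, followed by absorption. These steps are implemented by $k$ layers of two states with uniform transitions. Finally, each word has its own approach road of length $k$ leading to it. The chain is acyclic, all its positive probabilities are $1/2$ or 1, and $2T\le k$.

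#### 3.2.2 Results

**Proposition 5.** In Nested Exits, every policy of ratio less than $N/4$ has at least $2r+1$ memory states.

*Proof.* Fix such a policy. Let $U(w)$ be the set of prefixes at which it exits when it is run from $w$, over all memory states of $w$. It suffices to find $w$ with $|U(w)|\ge2r+1$. We use two properties.

**(A)** *If $w$ is a prefix of $w'$, and $u\in U(w')$ is a prefix of $w$, then $u\in U(w)$.*

Indeed, the route from $w'$ that exits at $u$ passes through $w$ in some memory state.

**(B)** *If $u$ is a prefix of $w$ of level $i$ and $d(w,u)\le4Q^i$, then $U(w)$ contains a word $u'$ of level $i$ that is a prefix of $u$ and satisfies $d(w,u')<NQ^i$.*

To see this, start on the approach road of $w$, at distance $k-T-2\|w\|-\nu(u)\ge0$ from $w$. A scenario exiting at $u'$ reaches $z$ within $k$ steps, and it reaches the end of the road from $z$ at time $k-\nu(u)+\nu(u')$. Its cost is therefore
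$$d(w,u')+\max\{0,\nu(u)-\nu(u')\}.$$
The optimum is at most $4Q^i$. So the exit $u'\in U(w)$ used by the policy satisfies
$$d(w,u')<NQ^i\qquad\text{and}\qquad\nu(u')>\nu(u)-NQ^i.$$
The first inequality excludes levels above $i$, and the second excludes levels below $i$.

If $i=r$, both words are empty. Otherwise, no letter larger than $i$ follows $u$ in $w$, because $d(w,u)<Q^{i+1}$. If $u'$ were longer than $u$, we would then have $n(u')>n(u)$, contradicting the second inequality. This proves (B).

By (6), (B) applies to the empty prefix of any word. So every $U(w)$ contains the empty word.

For $i<r$, call an admissible word $w$ *$i$-heavy* if $U(wv)$ contains at least two words of level $i$ whenever $wv$ is admissible and all letters of $v$ are smaller than $i$. Here $v$ may be empty.

*Claim.* Every admissible word $w_0$ of level greater than $i$ can be extended, by letters at most $i$, to an $i$-heavy word of level $i$.

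Suppose not. For $n=1,\dots,N$, put $u_n=w_{n-1}i$. This word is admissible, since it has only $n$ occurrences of $i$ after $w_0$. It is not $i$-heavy. So we can choose an admissible $w_n=u_nv_n$, with all letters of $v_n$ smaller than $i$, such that $U(w_n)$ contains at most one word of level $i$.

By (6), $d(w_1,u_1)\le2Q^i$. By (B), $U(w_1)$ has exactly one word $u^*$ of level $i$, and $u^*$ is a prefix of $u_1$.

Let $n\ge2$, and suppose that $u^*$ is the only word of level $i$ in $U(w_{n-1})$. By (6),
$$d(w_n,u_{n-1})=\|v_{n-1}\|+\|v_n\|+2Q^i\le4Q^i.$$
So (B) gives a word $u'\in U(w_n)$ of level $i$ that is a prefix of $u_{n-1}$ and has $d(w_n,u')<NQ^i$. By (A), $u'\in U(w_{n-1})$, whence $u'=u^*$. Thus $u^*$ is also the only word of level $i$ in $U(w_n)$, and $d(w_n,u^*)<NQ^i$.

However, $u^*$ is followed in $w_N$ by at least $N-1$ occurrences of $i$, so $d(w_N,u^*)\ge NQ^i$. This contradiction proves the claim.

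Start from the empty word and apply the claim for $i=r-1,\dots,0$. For each $i$, the final word $w$ extends an $i$-heavy word by letters smaller than $i$. Hence $U(w)$ contains two words of each level $0,\dots,r-1$, as well as the empty word. ∎

**Theorem 2.** For all $k,m\ge1$, put $R=k^{1/(\lceil m/2\rceil+1)}$. Then
$$R/24\ \le\ \rho_{\rm acyc}(k,m)\ \le\ R\cdot\max\{8\log(4k),\ 1+2\sqrt B\}.$$

*Proof.* Let $r=\lceil m/2\rceil$, so that $k=R^{r+1}$ and $2r-1\le m\le2r$.

The lower bound is trivial if $R<24$. Otherwise take $N=\lfloor(R-2)/4\rfloor\ge R/6$. Then $Q\le R/2$, so $3Q^{r+1}\le k$. Proposition 5 gives a ratio of at least $N/4\ge R/24$.

For the upper bound, combine the policies of Proposition 3 for $M=R,R^2,\dots,R^{r-1}$ with the policy of Proposition 1 for $M=R^{r-1}$. This uses $2r-1$ memory states.

If $\max\{1,C(s)\}\ge R^{r-1}$, start in the last policy, which achieves the factor $1+2R\sqrt B$. Otherwise use the least of the values $M=R,\dots,R^{r-1}$ with $M\ge C(s)$. It satisfies $M\le R\max\{1,C(s)\}$, so the factor is at most $8R\log(4k)$. ∎

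In particular, $O(\log k)$ memory states give ratio $O(\log k)$ in acyclic chains. By Theorem 1, the same ratio needs $\Omega(k/\log k)$ memory states in general.

### 3.3 Waiting Rooms

We now turn to best-case and worst-case scenarios. The reward of a scenario is its last-step reward, which we read from the state reached.

The *FE-score* of $\sigma$ is the probability that a random length-$k$ scenario from the same state has reward at most that of $\sigma$. The *HE-score* is defined with "at least". These are the expectations of the empirical scores used by Saulières et al. An exact best-case or worst-case scenario scores 1.

#### 3.3.1 Description

Let $L=\lfloor k/(18m)\rfloor\ge1$ and $q=1/(6m)$. There are $L$ rooms in a row, and we start in the first. At each step the chain advances with probability $q$ and otherwise stays in its room. The last room leads to a road $z_0,\dots,z_k$, where $z_k$ is absorbing. The reward is 1 at $z_j$ for $j<k-Lm$, and 0 everywhere else.

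#### 3.3.2 Results

**Proposition 6.** In Waiting Rooms, every policy with $m$ memory states has FE-score at most $2^{1-L}$. With the rewards negated, every such policy has HE-score at most $2^{1-L}$.

*Proof.* Let $\tau$ be the time of arrival at $z_0$. The reward is 1 exactly when $Lm<\tau\le k$. A policy that remains in a room for more than $m$ steps repeats a memory state and never leaves. So it has $\tau\le Lm$ or $\tau=\infty$, and its reward is 0.

In a random scenario, $\tau$ is the time of the $L$-th success in independent trials of probability $q$. Hence
$$\Pr(\tau\le Lm)\le\binom{Lm}{L}q^L\le(e/6)^L\le2^{-L}.$$
If $Z$ is the number of successes in $k$ trials, then
$$\Pr(\tau>k)\le2^L\,\mathbb E\bigl[2^{-Z}\bigr]=2^L(1-q/2)^k\le2^Le^{-3L/2}\le2^{-L}.$$
So a random scenario has reward 0 with probability at most $2^{1-L}$. The statement for the HE-score is symmetric. ∎

Guaranteeing any fixed positive score therefore takes $\Omega(k)$ memory states, while $k$ memory states suffice for score 1.

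## 4 RELATED WORK

Exact most-probable scenarios are computed by the dynamic program of Viterbi (1967). Li and Bertsekas (2024) give examples in which the greedy sequence of a Markov chain is far from the most probable one, and prove that rollout is never worse than greedy. Rollout uses the current time and performs simulations while generating the sequence. Garg and Pichkhadze (2018) bound the quality of online decoding in ergodic models with limited lookahead. In our setting the whole chain is known, and the restricted resource is the table.

The closest work on memory is that of Chatterjee and Ibsen-Jensen (2012). For finite-horizon reachability in $n$-state MDPs and stochastic games, they show that $\Theta(n+\log\log(1/\varepsilon))$ bits are necessary and sufficient for $\varepsilon$-optimal counter-based strategies. The repeated-memory argument in Propositions 4 and 6 is the standard one that they also use. Their bounds concern additive error and the number of states, whereas ours give the multiplicative error for each amount of memory, whatever the number of states. Trade-offs between memory and quality also appear in approximate dynamic programming (Scherrer and Lesner, 2012; Efroni et al., 2020).

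Our upper bounds borrow tools from constrained shortest paths. These are Lagrangian pricing (Handler and Zang, 1980), rounded budgets (Hassin, 1992), and exponential prices as used in online routing (Aspnes et al., 1997). Recent work gives much faster approximation schemes for restricted shortest paths (Ashvinkumar et al., 2024; Ashvinkumar, 2026). The second of these uses a small table of states at each vertex, and is close in spirit to Proposition 3. In that problem both criteria are bounded from above, so going round a cycle never helps. Here a scenario must *last* $k$ steps, which is why Theorems 1 and 2 differ so sharply. To our knowledge, neither trade-off was previously known.

## 5 DISCUSSION

The results suggest two changes to SXp. For the most-probable scenario, the policy of Proposition 1 has the same table size and explanation time as the greedy policy, and its worst-case ratio has the optimal order. For best-case and worst-case scenarios, Proposition 6 shows that a poor score need not indicate poor training. It can be unavoidable unless the environment is given something like a clock.

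There are several limitations. The upper bounds assume that the chain is known explicitly, and we give no sample-complexity bounds. The lower bounds are worst-case statements about deterministic environment policies. They do not cover sampling, since a single random scenario already has expected FE-score at least $1/2$. Memory is counted in states, because these determine the size of the table; $m$ states take only $\lceil\log m\rceil$ bits at run time.

Theorem 2 leaves a factor $O(\log k)$ between its bounds. Its lower bound also uses a chain whose size can be exponential in $k$, and we do not know whether polynomial size suffices for every fixed $m$. Finally, Proposition 6 determines the memory needed for a constant score, but we do not claim that its rate of decay is optimal.

## 6 CONCLUSION

For deterministic environment policies, and chains in which every state has a transition of probability at least $1/b$, we determined how the quality of the most-probable scenario depends on memory. The answer is tight up to constants for general and coarse chains, and up to a logarithmic factor for acyclic chains. A table with one entry per state achieves ratio $\Theta(\sqrt k)$. In the presence of cycles, a constant ratio, or a constant score for best-case and worst-case scenarios, requires a table of the same order as exact dynamic programming. Without cycles, each additional pair of memory states lowers the exponent of the ratio. Learning these policies from interaction, with the same guarantees, is a natural next step.

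## REFERENCES

Ashvinkumar, V. (2026). A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337.

Ashvinkumar, V., Bernstein, A., and Karczmarz, A. (2024). Faster approximation algorithms for restricted shortest paths in directed graphs. arXiv:2410.17179.

Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., and Waarts, O. (1997). On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44(3):486–504.

Chatterjee, K. and Ibsen-Jensen, R. (2012). Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617.

Efroni, Y., Ghavamzadeh, M., and Mannor, S. (2020). Online planning with lookahead policies. In *NeurIPS*.

Garg, V. K. and Pichkhadze, T. (2018). Online Markov decoding: Lower bounds and near-optimal approximation algorithms. arXiv:1810.07301.

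Handler, G. Y. and Zang, I. (1980). A dual algorithm for the constrained shortest path problem. *Networks*, 10(4):293–309.

Hassin, R. (1992). Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17(1):36–42.

Li, Y. and Bertsekas, D. (2024). Most likely sequence generation for $n$-grams, transformers, HMMs, and Markov chains, by using rollout algorithms. arXiv:2403.15465.

Saulières, L., Cooper, M. C., and Bannay, F. (2023). Reinforcement learning explained via reinforcement learning: Towards explainable policies through predictive explanation. In *ICAART*, volume 2, pages 35–44.

Scherrer, B. and Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *NeurIPS*.

Viterbi, A. J. (1967). Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory*, 13(2):260–269.
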